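# Tight-Set Growth: The Optimal Approximation Ratio for Offline and Online Weakly Submodular Maximization over Matroids

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the best possible approximation ratio for maximizing a monotone $\gamma$-weakly submodular function over a general matroid, for every $\gamma\in(0,1]$. It equals $\sigma_\gamma=1-e^{-\gamma\tau_\gamma}$, where $\tau_\gamma$ solves $\tau(1-(1-\gamma)e^{-\tau})=\gamma$. For all $\gamma<1$ this is strictly larger than the Poisson exchange ratio $\rho_\gamma$ of Fu et al. (2026). As $\gamma\to0$ it behaves like $\gamma^{3/2}$, whereas $\rho_\gamma=\Theta(\gamma^2\log(1/\gamma))$. The algorithm rests on a new rounding scheme, Tight-Set Growth (TSG), which never queries the objective and loses nothing against continuous greedy stopped at time $\tau_\gamma$. Any larger constant ratio requires exponentially many value queries. The ratio $\sigma_\gamma$ is also attainable online with $\sqrt T$ regret.

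## 1. Introduction

Many selection problems in learning and statistics ask for an independent set of a matroid $\mathcal M=(U,\mathcal I)$ that maximizes a monotone utility $f$. For submodular $f$, the best efficiently attainable ratio is $1-1/e$ (Nemhauser and Wolsey, 1978; Calinescu et al., 2011). Objectives such as the fit of a sparse regression satisfy only a relaxed condition, due to Das and Kempe (2011). Writing $f(e\mid A)=f(A+e)-f(A)$, we call $f$ *$\gamma$-weakly submodular* if
$$\sum_{e\in B\setminus A}f(e\mid A)\ge\gamma\,(f(B)-f(A))\qquad\text{for all }A\subseteq B\subseteq U.\tag{1}$$

Under a cardinality constraint, the optimal ratio for this class is $1-e^{-\gamma}$ (Das and Kempe, 2011; Harshaw et al., 2019). For matroids, Chen, Feldman and Karbasi (2018) obtained $(1+1/\gamma)^{-2}$. The MGPE algorithm of Fu et al. (2026) raised this to
$$\rho_\gamma=1-\big(\gamma/(2-\gamma)\big)^{\gamma^2/(2(1-\gamma))}.$$
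Their linear programs indicate that this analysis of MGPE is nearly tight for moderate and large $\gamma$. Yet $\rho_\gamma<1-e^{-\gamma}$ for every $\gamma<1$.

> **Q1.** What is the optimal ratio over general matroids, as a function of $\gamma$?

Continuous greedy finds a good fractional solution under (1). The obstacle, pointed out by Thiery and Ward (2022), is rounding it.

> **Q2.** Is there a lossless rounding scheme that does not look at $f$, and can therefore be used online?

We answer both questions.

### 1.1 Our Results

Let $\tau_\gamma\in(0,1]$ and $\sigma_\gamma$ be defined by
$$\tau_\gamma\big(1-(1-\gamma)e^{-\tau_\gamma}\big)=\gamma,\qquad \sigma_\gamma=1-e^{-\gamma\tau_\gamma}.\tag{2}$$
Let $n=|U|$, let $k$ be the rank of $\mathcal M$, and let $O$ be an optimal base. Running times count oracle calls, arithmetic operations and draws from explicit distributions.

**Theorem 1.** *Let $\varepsilon\in(0,1)$.*

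*(i) There is a randomized algorithm, running in time $\mathrm{poly}(n,1/\varepsilon)$ and not given $\gamma$, that returns a base $S$ with*
$$\mathbb E f(S)\ge(\sigma_\gamma-\varepsilon)f(O)$$
*for every matroid, every $\gamma\in(0,1]$ and every normalized monotone $\gamma$-weakly submodular $f$.*

*(ii) For every $\gamma\in(0,1)$, a randomized algorithm with expected ratio $\sigma_\gamma+\varepsilon$ needs $\exp(\Omega_{\gamma,\varepsilon}(n))$ value queries, even on partition matroids.*

Since $\tau_\gamma<1$ for $\gamma<1$, matroids are strictly harder than cardinality constraints for every such $\gamma$.

The core of part (i) is a rounding theorem. Let $R(y)$ contain each element $e$ independently with probability $1-e^{-y_e}$.

**Theorem 2.** *Given a point $x$ of the base polytope, TSG returns a random base $S$ in polynomial time, using only the matroid oracle. For every $\gamma\in(0,1]$ and every monotone $\gamma$-weakly submodular $f$,*
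$$\mathbb E f(S)\ge\mathbb E f(R(\tau_\gamma x)).$$

Equation (2) can be read off in rank one. Suppose a Poisson number of elements, with mean $\tau$, is to be replaced by a single element. An element that arrives alone is worth its marginal. An element that arrives with others is worth at most $1/\gamma$ times its marginal. The total charge is $\tau e^{-\tau}+\tau(1-e^{-\tau})/\gamma$, which equals one at $\tau=\tau_\gamma$.

A general matroid does not split into rank-one pieces. We build a hierarchy of nearly tight sets, and a coupling along it in which no element pays the factor $1/\gamma$ twice.

**Theorem 3.** *For an oblivious sequence of normalized monotone $\gamma$-weakly submodular functions $f_1,\dots,f_T:2^U\to[0,1]$, a polynomial-time online algorithm that is not given $\gamma$ achieves*
$$\mathrm{Reg}_{\sigma_\gamma-\varepsilon}(T)=O\Big(k\sqrt{T\log(en/k)}+\sqrt{T\log(2k/\varepsilon)}\Big).$$

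### 1.2 Related Work

**Table 1.** Approximation ratios over general matroids.

| | $\gamma=0.1$ | $0.3$ | $0.5$ | $0.7$ | $0.9$ |
|---|---|---|---|---|---|
| Chen, Feldman and Karbasi (2018) | .0083 | .0533 | .1111 | .1696 | .2244 |
| Fu et al. (2026) | .0162 | .1055 | .2402 | .3968 | .5563 |
| **This paper, algorithm and hardness** | **.0296** | **.1433** | **.2852** | **.4320** | **.5696** |
| Hardness of Harshaw et al. (2019) | .0952 | .2592 | .3935 | .5034 | .5934 |

**Submodular maximization under a matroid.** We use the continuous greedy algorithm of Calinescu et al. (2011), with the parametrization $1-e^{-y}$ found, for example, in Dughmi, Roughgarden and Yan (2011). TSG takes the place of pipage or swap rounding (Calinescu et al., 2011; Chekuri, Vondrák and Zenklusen, 2010), whose analyses need submodularity. Ganz Rozenman et al. (2026) avoid rounding by a Poisson process of swaps, on which MGPE builds.

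**Weakly submodular maximization.** Standard greedy has no constant ratio over matroids when $\gamma<1$ (Feldman and Ward, 2026; Zhang et al., 2026). Thiery and Ward (2022) give guarantees under an additional upper submodularity ratio. Fu et al. (2026) is the closest earlier work, and it also attains $\rho_\gamma$ online.

**Techniques.** TSG resembles the moat growing of Goemans and Williamson (1995). Its tight sets come from Dilworth truncations, as in the principal lattice of partitions (Narayanan, 1991) and successive omniscience (Chan et al., 2016). Our lower bound hides a planted optimum, as in Harshaw et al. (2019), and interpolates between two objectives in the manner of Vondrák (2013). The online algorithm uses the meta-actions of Streeter and Golovin (2008) and Chen, Hassani and Karbasi (2018).

## 2. Preliminaries

### 2.1 Notation and Weak Submodularity

For a vector $x$, write $x(A)=\sum_{e\in A}x_e$. Throughout,
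$$a=1-\gamma,\qquad\tau=\tau_\gamma,\qquad g(s)=se^{-s},\qquad c(s)=\frac{s-a\,g(s)}{\gamma}.$$
The function $c$ is increasing, $c(0)=0$, and (2) says that $c(\tau)=1$.

A set function is normalized if $f(\emptyset)=0$. Theorem 2 does not require this. If $f$ is monotone and satisfies (1), the same holds for $X\mapsto\mathbb E f(X\cup Z)$, for any random set $Z$.

### 2.2 Matroids

Let $r$ be the rank function. The base polytope is
$$B(\mathcal M)=\{x\ge0:\ x(F)\le r(F)\text{ for all }F\subseteq U,\ x(U)=k\}.$$
We write $\mathcal M|A$ for restriction and $\mathcal M/e$ for contraction. Loops of the input matroid are deleted.

### 2.3 Poisson Extension

Let $P_y$ be the law of $R(y)$, and let $G_f(y)=\mathbb E f(R(y))$. For monotone $f$, the function $G_f$ is nondecreasing in $y$.

## 3. Tight-Set Growth

TSG selects one element, contracts it, and repeats. Before each selection it deletes the elements with $x_e=0$, which preserves the rank and removes all loops.

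A selection raises a vector $z$ from $0$ to $x$ while a clock $t$ runs from $0$ to $1$, subject to
$$z\le x,\qquad z(F)\le r(F)-1+t\quad\text{for all nonempty }F\subseteq U.\tag{3}$$
A nonempty set is *tight* if its inequality in (3) is an equality. By submodularity of $r$, two intersecting tight sets have a tight union. Maximal tight sets are therefore disjoint.

**Algorithm 1 (one selection of TSG).** The input is $x\in B(\mathcal M)$ with full support.

1. Set $t=0$ and $z=0$. For each $e$, let $z^e$ be the zero vector on $\{e\}$.
2. While $t<1$:
   - *Merge.* Call a maximal tight set $A$ *active* if $x(A)>z(A)$, and put $\mu^A=(x-z)|_A/(x(A)-z(A))$. For each $e\in\operatorname{supp}\mu^A$, extend $z^e$ to $A$ by copying the current $z$ on the new coordinates.
   - *Grow.* Replace $(t,z)$ by $(t+\xi,\ z+\xi\sum_{A\text{ active}}\mu^A)$, for the largest $\xi$ allowed by (3).
3. Take any set $A$ that was active in the last iteration, and draw $e\sim\mu^A$. Extend $z^e$ by copying $x$ outside $A$. Return $e$ and $z^e$.

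**Lemma 4.** *Algorithm 1 runs in polynomial time, and $z^e|_{U-e}\in B(\mathcal M/e)$. At each merge, an active set $A$ is a disjoint union of previously active sets $A_1,\dots,A_m$ (initially, singletons) and a set on which $z=x$. Moreover, $\mu^A$ is a convex combination of the $\mu^{A_i}$.*

TSG adds $e$ to its output and continues with $(\mathcal M/e,\ z^e|_{U-e})$.

### 3.1 Coupling Analysis of Tight-Set Growth

**Definition 5.** For $s_0\in[0,1)$, let $\mathcal G(s_0)$ consist of the $C^2$ functions $u$ on $[s_0,1]$ such that $u(s_0)=0$ and $u'/g'$ is nonnegative and nondecreasing on $[s_0,1)$.

A *cluster at time $s_0$* consists of a set $A$, a vector $y\in\mathbb R_+^A$, a probability vector $\mu$ on $A$, and vectors $y^e\in\mathbb R_+^A$ with $y^e_e=0$ for $e\in\operatorname{supp}\mu$. Terms with a factor $\mu_e=0$ are read as zero.

**Definition 6.** A cluster at time $s_0<1$ is *good* if two requirements hold. First, every monotone $\gamma$-weakly submodular $f$ on $A$ satisfies
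$$G_f(y)\le\sum_e\mu_e\,\mathbb E_{C\sim P_{y^e}}\big[f(C)+c(s_0)f(e\mid C)\big].\tag{4}$$
Second, there are distributions $\pi_s$, $s\in[s_0,1]$, on pairs $(C,D)$ of disjoint subsets of $A$ with the following properties.

- **(G1)** Under $\pi_s$, we have $C\sim P_y$ and $C\cup D\sim P_{y+(s-s_0)\mu}$.
- **(G2)** For $D\ne\emptyset$, the function $s\mapsto\pi_s(C,D)$ lies in $\mathcal G(s_0)$. The function $s\mapsto\pi_s(C,\emptyset)$ is a nonnegative combination of functions $e^{-\theta(s-s_0)}$ with $\theta\in[0,1]$.
- **(G3)** For all $C$, $e$ and $s$,
$$\sum_{D\ni e}\partial_s\pi_s(C,D)\le\mu_eP_{y^e}(C),\qquad\partial_s\pi_s(C,\{e\})\ge g'(s)\,\mu_eP_{y^e}(C).$$

The first part of (G3) ensures that $e$ is charged only against sets $C$ that it would see after being selected. The second part says that $e$ arrives alone at least as often as in the rank-one calculation. Property (G2) keeps this true when clusters merge.

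**Lemma 7 (Growing).** *Take a good cluster at time $s_0$, let $s_1\in[s_0,1]$, and replace $y$ by $y+(s_1-s_0)\mu$. The resulting cluster at time $s_1$ satisfies (4), and it is good if $s_1<1$.*

**Lemma 8 (Merging).** *Take good clusters at time $s_0$ on disjoint sets $A_1,\dots,A_m\subseteq A$, with probability vectors $\mu^1,\dots,\mu^m$. Let $y\in\mathbb R_+^A$ extend their vectors, and let $\mu=\sum_ip_i\mu^i$ be a convex combination. For $e\in A_i$, extend $y^e$ by copying $y$ on $A\setminus A_i$. The resulting cluster on $A$ is good.*

**Proof of Theorem 2.** A singleton $\{e\}$ with $y=y^e=0$ is good at time $0$: take $\pi_s(\emptyset,\{e\})=1-e^{-s}$ and $\pi_s(\emptyset,\emptyset)=e^{-s}$.

By Lemmas 4, 7 and 8, each active set $A$ at a clock value $t<1$ is a good cluster at time $\tau t$, with data $\tau z|_A$, $\mu^A$ and $(\tau z^e)_e$. After the last growth step we have $z=x$, and (4) holds with $c(\tau)=1$.

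Apply (4) to $f$ averaged over $R(\tau x)\setminus A$. This gives
$$\mathbb E f(R(\tau x))\le\mathbb E f(R(\tau z^e)+e),$$
where the right side also averages over the selected element $e$. The function $f(\cdot+e)$ is monotone and $\gamma$-weakly submodular, so induction on the rank finishes the proof. ∎

### 3.2 The Approximation Guarantee

Let $w(y)_e=\mathbb E f(e\mid R(y))$.

**Algorithm 2.** Put $L=\lceil2(k+1)/\varepsilon\rceil$ and $y_0=0$. For $i=1,\dots,L$:

1. Estimate $w(y_{i-1})$ from $\lceil4n^4/\varepsilon^4\rceil$ samples.
2. Let $v_i$ be the indicator vector of a base of maximum estimated weight, and put $y_i=y_{i-1}+v_i/L$.
3. Let $S_i$ be the output of TSG on $(L/i)y_i\in B(\mathcal M)$.

Return the $S_i$ of largest value.

**Lemma 9.** *Let $\lambda=e^{-k/L}/L$. For $y\ge0$, $v\in B(\mathcal M)$ and any base $O$,*
$$G_f(y+v/L)-G_f(y)\ge\lambda\gamma\big(f(O)-G_f(y)\big)-\lambda\langle\mathbf 1_O-v,\,w(y)\rangle.$$

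Theorem 1(i) follows by iterating this inequality $\lfloor\tau L\rfloor$ times and applying Theorem 2. The details are in Appendix C.

**Proposition 10.** *We have $\sigma_\gamma>\rho_\gamma$ for all $\gamma\in(0,1)$. Also $\sigma_1=1-1/e$, and $\sigma_\gamma\sim\gamma^{3/2}$ as $\gamma\to0$.*

### 3.3 Limitations of All Efficient Algorithms

The instance for Theorem 1(ii) is a partition matroid with one hidden optimal element in each block. Near the bases that an algorithm can find, a block holding one element contributes $\gamma$ units, and a block holding $j\ge2$ elements contributes $j$ units. This makes the rank-one calculation of Section 1.1 tight.

The difficulty is that hidden elements must imitate ordinary ones, whose marginals are small in empty blocks. Inequality (1) must still hold when all hidden elements of the empty blocks are added together. We arrange this by letting a hidden element switch off the complementarity inside its own block. Appendix D gives the construction and proof.

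## 4. Online Subset Selection over Matroids

In round $t$, the learner plays a base $S_t$ and then gains oracle access to $f_t$. Its $\rho$-regret is
$$\mathrm{Reg}_\rho(T)=\rho\max_{S\in\mathcal I}\sum_tf_t(S)-\sum_t\mathbb E f_t(S_t).$$

We use two known tools.

- Entropic mirror ascent plays points of $B(\mathcal M)$. Given unbiased estimates in $[0,1]^U$ of linear rewards, it has expected regret $\mathcal R=O(k\sqrt{T\log(en/k)})$ (Fu et al., 2026, Appendix K).
- Hedge has expected regret $O(\sqrt{T\log L})$ against $L$ experts with rewards in $[0,1]$ (Freund and Schapire, 1997).

**Algorithm 3.** Keep $L$ copies of mirror ascent, with $L$ as in Algorithm 2. In round $t$:

1. Let copy $j$ propose $v_{t,j}$, and put $y_{t,i}=\sum_{j\le i}v_{t,j}/L$.
2. Round each $(L/i)y_{t,i}$ by TSG to a base $S_{t,i}$. Play the one chosen by Hedge.
3. Give copy $j$ the vector $(f_t(e\mid R))_e$ for a fresh $R\sim P_{y_{t,j-1}}$. Give Hedge the rewards $f_t(S_{t,i})$.

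Step 2 can be carried out before $f_t$ is revealed, because TSG does not use the objective. Appendix E proves Theorem 3.

## 5. Conclusion

In the value-oracle model, the approximation threshold for monotone $\gamma$-weakly submodular maximization over matroids is $1-e^{-\gamma\tau_\gamma}$ for every $\gamma\in(0,1]$. Partition matroids are already the hardest case. One rounding scheme, independent of both $f$ and $\gamma$, attains this ratio offline and online.

## Appendix A. An Auxiliary Lemma

**Lemma 11.** *The class $\mathcal G(s_0)$ is closed under nonnegative combinations and products. If $u\in\mathcal G(s_0)$, $p,\theta\ge0$ and $p+\theta\le1$, then*
$$\chi(s)=e^{-\theta(s-s_0)}\,u\big(s_0+p(s-s_0)\big)$$
*also lies in $\mathcal G(s_0)$.*

*Proof.* Members of $\mathcal G(s_0)$ are nonnegative and nondecreasing. The first claim therefore follows from the product rule.

For the second claim, note that $\chi(s_0)=0$ and $\chi'(s_0)\ge0$. The derivative of $\chi'/g'$ has the sign of $\mathcal L\chi=(1-s)\chi''+(2-s)\chi'$. It suffices to show that $\mathcal L\chi\ge0$ for $s<1$.

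Put $\bar s=s_0+p(s-s_0)$, $\ell=1-s$ and $v=1-\bar s$. Evaluating $u$ and its derivatives at $\bar s$,
$$e^{\theta(s-s_0)}\mathcal L\chi=\ell p^2u''+p(1+\ell-2\ell\theta)u'-\theta(1+\ell-\ell\theta)u.$$
Since $\mathcal Lu\ge0$, we have $u''\ge-(1+v)u'/v$. Since $u'/g'$ is nondecreasing,
$$u\le\frac{u'}{g'(\bar s)}\big(g(\bar s)-g(s_0)\big)\le\frac{(\bar s-s_0)\,u'}{v}.$$
Also $\theta(\bar s-s_0)\le p(1-p)(s-s_0)=p(v-\ell)$, so $\theta u\le pu'(1-\ell/v)$. Substituting both bounds gives
$$e^{\theta(s-s_0)}\mathcal L\chi\ge\frac{p\ell u'}{v}\big[1-p+\ell(1-\theta)-v(p+\theta)\big].$$
The bracket is at least $1-p+\ell p-v=(1-p)s_0\ge0$. ∎

## Appendix B. Proofs for Tight-Set Growth

### B.1 Proof of Lemma 4

*Structure.* During a growth step, each active set $A$ stays tight and $(x-z)|_A$ stays proportional to $\mu^A$. Outside the active sets, $z=x$. Each active set that still has $x(A)>z(A)$ lies in exactly one maximal tight set at the next merge. Initially all singletons are tight. This proves the statements about merges.

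*Termination.* If $t<1$, then $z(U)\le k-1+t<x(U)$, so an active set exists. Every active set satisfies $x(A)-z(A)\le r(A)-z(A)=1-t$. Hence $t$ never exceeds $1$, and $z=x$ when $t=1$.

A growth step ends when some active set reaches $z=x$, or when a set $F$ with $\sum_A\mu^A(F)>1$ becomes tight. Such an $F$ meets at least two active sets. In both cases the number of active sets drops, so there are at most $n$ iterations.

*Feasibility.* We claim that $z^e+\mathbf 1_e\in B(\mathcal M|A)$ whenever $A$ is the current domain of $z^e$. This holds for $A=\{e\}$.

Each extension goes from a tight set $A$ to a tight set $A'\supseteq A$. This includes the last one, since $U$ is tight at $t=1$. For $F\subseteq A'$, the extended vector satisfies
$$(z^e+\mathbf 1_e)(F)\le r(F\cap A)+z(F\cup A)-z(A)\le r(F\cap A)+r(F\cup A)-r(A)\le r(F),$$
with equality throughout for $F=A'$. This proves the claim. Finally $z^e_e=0$, so $z^e|_{U-e}\in B(\mathcal M/e)$.

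*Running time.* A submodular function can be minimized, and its largest minimizer found, in strongly polynomial time (Schrijver, 2003). If $e$ lies in a tight set, the maximal one is the largest minimizer of $r(F)-z(F)$ over $F\ni e$.

For the step length, put $d=\sum_A\mu^A\ge0$. For each $e$ we need the largest $\xi$, up to the bound imposed by $z\le x$, such that
$$\min_{F\ni e}\{r(F)-z(F)-\xi d(F)\}\ge1-t-\xi.$$
The largest minimizers are nested as $\xi$ varies (Topkis, 1978). The left side thus has at most $n$ linear pieces, and Newton's method finds $\xi$ with $O(n)$ minimizations. ∎

### B.2 Proof of Lemma 7

Let $\tilde y=y+(s_1-s_0)\mu$. Use (G1), and apply (1) only to pairs with $|D|\ge2$:
$$\begin{aligned}G_f(\tilde y)-G_f(y)&=\sum_{C,D}\pi_{s_1}(C,D)\big(f(C\cup D)-f(C)\big)\\&\le\frac1\gamma\sum_{C,e}f(e\mid C)\Big[\sum_{D\ni e}\pi_{s_1}(C,D)-a\,\pi_{s_1}(C,\{e\})\Big]\\&\le\big(c(s_1)-c(s_0)\big)\sum_e\mu_e\,\mathbb E_{C\sim P_{y^e}}f(e\mid C).\end{aligned}$$
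The last step integrates (G3) over $[s_0,s_1]$. Adding (4) at time $s_0$ gives (4) at time $s_1$.

Now let $s_1<1$. Put $N_s(X)=\sum_{\emptyset\ne D\subseteq X}\pi_s(X\setminus D,D)$. For $s\ge s_1$, define
$$\tilde\pi_s(C,D)=\pi_s(C,D)-\pi_{s_1}(C,D)\quad(D\ne\emptyset),\qquad\tilde\pi_s(C,\emptyset)=\pi_s(C,\emptyset)+N_{s_1}(C).$$
These numbers are nonnegative, because members of $\mathcal G(s_0)$ are nondecreasing.

The total mass with first component $C$ is $\pi_{s_1}(C,\emptyset)+N_{s_1}(C)=P_{\tilde y}(C)$. The total mass with union $X$ is $\pi_s(X,\emptyset)+N_s(X)=P_{\tilde y+(s-s_1)\mu}(X)$. Thus (G1) holds.

Derivatives are unchanged, the functions with $D\neq\emptyset$ vanish at $s_1$, and the functions with $D=\emptyset$ gained a nonnegative constant. So (G2) and (G3) hold as well. ∎

### B.3 Proof of Lemma 8

Apply (4) for $A_i$ to $f$ averaged over $R(y)\setminus A_i$, and sum with weights $p_i$. This gives (4) for $A$.

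To define $\pi_s$, draw independent pairs $(C_i,D_i)\sim\pi^i_{s_0+p_i(s-s_0)}$. On the rest of $A$, draw $C_0$ from the restriction of $P_y$. Put $C=\bigcup_{i\ge0}C_i$ and $D=\bigcup_{i\ge1}D_i$. Property (G1) follows from independence.

For (G2), note that $\pi_s(C,D)$ is a constant times one factor for each $i\ge1$. The factors with $D_i=\emptyset$ multiply to a nonnegative combination of exponentials with rates at most $\sum_{i:D_i=\emptyset}p_i$. This settles the case $D=\emptyset$.

If $D\ne\emptyset$, attach each exponential to one factor with $D_j\ne\emptyset$. Its rate is at most $1-p_j$, so Lemma 11 puts the result in $\mathcal G(s_0)$. The other factors with $D_i\ne\emptyset$ lie in $\mathcal G(s_0)$ by the same lemma with $\theta=0$. Closure under sums and products gives (G2).

For (G3), let $e\in A_i$, and let $Q$ be the probability that $R(y)\setminus A_i=C\setminus A_i$. By (G1) for the other clusters,
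$$\sum_{D\ni e}\pi_s(C,D)=Q\sum_{D_i\ni e}\pi^i_{s_0+p_i(s-s_0)}(C_i,D_i).$$
Differentiating gives the first inequality of (G3).

At $s=s_0$ every $D_j$ is empty almost surely, so
$$\partial_s\pi_s(C,\{e\})\big|_{s_0}=p_iQ\,\partial_s\pi^i_s(C_i,\{e\})\big|_{s_0}\ge g'(s_0)\,\mu_eP_{y^e}(C).$$
By (G2), the ratio $\partial_s\pi_s(C,\{e\})/g'(s)$ is nondecreasing. This extends the second inequality to all $s$. ∎

## Appendix C. Proofs of Section 3.2

### C.1 Proof of Lemma 9

The set $R(y+v/L)$ is distributed as the union of independent sets $R(y)$ and $R(v/L)$. The second equals $\{e\}$ with probability $(e^{v_e/L}-1)e^{-k/L}\ge\lambda v_e$. By monotonicity, the gain is at least $\lambda\langle v,w(y)\rangle$. By (1) and monotonicity, $\langle\mathbf 1_O,w(y)\rangle\ge\gamma(f(O)-G_f(y))$. ∎

### C.2 Proof of Theorem 1(i)

Since $\sigma_\gamma\le\gamma$, we may assume $\gamma\ge\varepsilon$. Every marginal is then at most $f(U)\le\sum_ef(\{e\})/\gamma\le nf(O)/\varepsilon$.

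Each estimate of $w$ therefore has expected $\ell_1$ error at most $\varepsilon f(O)/2$. This error bounds $\langle\mathbf 1_O-v_i,w(y_{i-1})\rangle$. Iterating Lemma 9, and using $i\lambda\le1$, gives
$$f(O)-\mathbb E G_f(y_i)\le\big(e^{-\gamma\lambda i}+\varepsilon/2\big)f(O).$$

Take $i=\lfloor\tau L\rfloor$, which is positive because $\tau\ge\gamma$. Then $\lambda i\ge\tau-(k+1)/L\ge\tau-\varepsilon/2$, so $\mathbb E G_f(y_i)\ge(\sigma_\gamma-\varepsilon)f(O)$. Finally $y_i\le\tau(L/i)y_i$, so Theorem 2 gives $\mathbb E f(S_i)\ge\mathbb E G_f(y_i)$. ∎

### C.3 Proof of Proposition 10

Let $\eta=a/\gamma>0$. For $s\in(0,1]$,
$$c'(s)=1+\eta\big(1-(1-s)e^{-s}\big)<1+2\eta s\le1+2\eta\,c(s).$$
Hence
$$\tau>\int_0^1\frac{du}{1+2\eta u}=\frac{\gamma}{2a}\ln\frac{2-\gamma}{\gamma},$$
which is equivalent to $\sigma_\gamma>\rho_\gamma$.

Equation (2) can be rewritten as $\gamma=\tau(1-e^{-\tau})/(1-\tau e^{-\tau})$. So $\tau_\gamma$ increases with $\gamma$, $\tau_1=1$, and $\tau_\gamma\sim\sqrt\gamma$ as $\gamma\to0$. ∎

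## Appendix D. Proof of Theorem 1(ii)

Notation introduced here is local to this appendix. Fix $\gamma\in(0,1)$, and put
$$q=(1-\tau)e^{-\tau}>0,\qquad b=1-aq.$$
Since $q+g(\tau)=e^{-\tau}$, every $t\in[0,\tau]$ satisfies
$$b\ge1-ae^{-t},\qquad b\ge\gamma+a\,g(t).\tag{5}$$

For $\alpha,\beta\in[0,1]$, define the convex function
$$H(\alpha,\beta)=\max_{t\ge0}\{\alpha g(t)+\beta e^{-t}-qt\}\ \ge\ \beta.$$
The derivative in $t$ has the sign of $\alpha(1-t)-\beta-qe^t$. This expression has slope at most $-q$ and is nonpositive at $\tau$.

So the maximizer $t=t(\alpha,\beta)$ is unique and lies in $[0,\tau]$. It is Lipschitz in $(\alpha,\beta)$ and nondecreasing in $\alpha$. Moreover,
$$\nabla H=(g(t),e^{-t}),\qquad\alpha(1-t)\le\beta+qe^t,\ \text{ with equality if }t>0.\tag{6}$$
In particular, $H(0,1)=1$ and $H(1,0)=g(\tau)-q\tau$.

### D.1 Two Scalar Inequalities

For $t\in(0,1]$, write
$$z=z(t)=1-e^{-t},\quad E(t)=\frac{t}{e^t-1}=\frac{g(t)}z,\quad I_t(u)=\int_u^1\Big(1-\frac{1-t}s\Big)_+ds,\quad J(t)=I_t(z).$$
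Explicitly, $J(t)=1-s+(1-t)\ln s$ with $s=\max\{z,1-t\}$. We set $E(0)=1$ and $I_0=J(0)=0$.

**Lemma 12.** *For $t\in(0,\tau]$, we have $z^a(1+aE(t))\le b+a\gamma e^{-t}J(t)$.*

*Proof.* We first reduce to $t=\tau$. We have
$$J'(t)=\ln\frac1{\max\{z,1-t\}}-e^{-t}\Big(1-\frac{1-t}z\Big)_+\in\Big[0,\ln\frac1z\Big],$$
where nonnegativity uses $\ln(1/z)\ge1-z$. Since $\gamma\ln(1/z)\le z^{-\gamma}/e$, the right side of the lemma has derivative at most $ae^{-t}z^{-\gamma}/e$.

The left side has derivative $ae^{-t}z^{-\gamma}(2-t-\gamma E(t))$. Because $t+E(t)$ is increasing, $2-t-\gamma E(t)\ge1-E(1)>1/e$. So it suffices to treat $t=\tau$.

At $t=\tau$ we have $b=z+ag(\tau)+\gamma e^{-\tau}$, and the claim rearranges to
$$E(\tau)\le\varphi\,J(\tau)+\frac{\varphi-1}a,\qquad\varphi=\varphi(a,z)=\frac{(1-a)(1/z-1)}{z^{a-1}-1}.\tag{7}$$
Here $1/\varphi$ is the average of $s^{-a}$ over $s\in[1,1/z]$. So $\varphi$ increases in $a$, decreases in $z$, and equals $1$ at $a=0$.

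For fixed $z$, the function $\varphi$ is a multiple of $E((1-a)\ln(1/z))$, and is thus convex in $a$. Hence $(\varphi-1)/a$ also increases in $a$. Its limit at $a=0$ is $\ln(1/z)/(1-z)-1$.

By (2), $a=(1-\tau)/(1-g(\tau))$. As functions of $\tau$, the quantities $a$ and $E$ decrease, while $z$ and $J$ increase. To prove (7) on an interval of values of $\tau$, it is therefore enough to check it with $E,J$ taken at the left endpoint and $a,z$ at the right endpoint. The following intervals cover $[0,1]$.

| Interval | Left side $\le$ | Right side $\ge$ | Interval | Left side $\le$ | Right side $\ge$ |
|---|---|---|---|---|---|
| [0, .30] | 1 | 1.085 | [.62, .67] | .722 | .728 |
| [.30, .40] | .858 | .882 | [.67, .72] | .703 | .713 |
| [.40, .46] | .814 | .824 | [.72, .78] | .683 | .688 |
| [.46, .50] | .788 | .803 | [.78, .84] | .661 | .666 |
| [.50, .54] | .771 | .776 | [.84, .90] | .639 | .644 |
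| [.54, .58] | .755 | .759 | [.90, .95] | .617 | .628 |
| [.58, .62] | .738 | .749 | [.95, 1] | .600 | .609 |

This proves (7). ∎

**Lemma 13.** *Let $\alpha,\beta,d\in[0,1]$, $u=1-d$ and $t=t(\alpha,\beta)$. Let $0\le d_0\le\min\{d,e^{-t}\}$ and $d_1\ge0$. If $\alpha>0$, assume also that $d_1\ge g(t)-u$. Put $\Gamma=H(\alpha,\beta)-H(\alpha u,\beta)-\alpha d_1$. Then*
$$u^\gamma e^{a\gamma\Gamma/b}\ge1-\frac{d-a(\alpha-\beta)d_0+a\alpha d_1}b.$$

*Proof.* For $s\in(0,1]$, let $t_s=t(\alpha s,\beta)\le t$. If $t>0$, then $\alpha>0$ and (6) gives $\alpha s(1-t_s)\le\alpha(1-t)$. So in all cases $g(t_s)\ge e^{-t}(1-(1-t)/s)_+$. Integrating $\partial_\alpha H$ yields $\Gamma\ge\alpha(e^{-t}I_t(u)-d_1)$.

By (6), $\alpha-\beta\le\alpha t+qe^t$. Using $e^x\ge1+x$, it therefore suffices to prove
$$u-aq(1-e^td_0)+a\alpha(td_0-d_1)\le u^\gamma\Big(b+a\gamma\alpha\big(e^{-t}I_t(u)-d_1\big)\Big).\tag{8}$$
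The worst case is $d_0=\min\{d,e^{-t}\}$ and $d_1=(g(t)-u)_+$. Note that $g(t)\le z$. At $u=0$ both sides vanish. We reduce the remaining cases to $u=z$.

*Case $z\le u\le1$.* Here $d_0=1-u$ and $d_1=0$, so the left side is affine in $u$. The right side is a product of two nonnegative concave functions, one increasing and one nonincreasing, and is thus concave. Equality holds at $u=1$, so only $u=z$ needs checking. This already settles $t=0$.

*Case $0<u\le z$.* Here $d_0=e^{-t}$. Dividing by $u^\gamma$ turns (8) into
$$u^a+a\alpha u^{-\gamma}\min\{g(t),u\}+a\gamma\alpha(g(t)-u)_+-a\gamma\alpha e^{-t}I_t(u)\le b.$$
The left side has derivative at least $au^{-\gamma}(1-\gamma\alpha g(t)/u)\ge0$ for $u>g(t)$, and at least $au^{-\gamma}-a\gamma\alpha\ge0$ for $u<g(t)$. Again only $u=z$ needs checking.

At $u=z$, inequality (8) reads $z^a(1+a\alpha E(t))\le b+a\gamma\alpha e^{-t}J(t)$. For fixed $t$ this is affine in $\alpha$. At $\alpha=1$ it is Lemma 12. At $\alpha=0$ it follows from $z^a\le1-ae^{-t}$ and (5). ∎

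### D.2 Two Residual Functions

The matroid has $k$ blocks $U_1,\dots,U_k$, each of size $n_0$ and capacity one. The hidden base $O$ contains an independent uniformly random element of each block. Fix a small $\delta>0$. Constants in $O(\cdot)$ depend only on $\gamma$ and $\delta$.

Define a block function and its increments by
$$\ell_{\alpha,\beta}(j)=j-a\alpha\mathbf 1[j=1]-a\beta\mathbf 1[j=0],\qquad\Delta_{\alpha,\beta}(j)=\ell_{\alpha,\beta}(j+1)-\ell_{\alpha,\beta}(j).$$
Thus $\Delta(0)=1-a\alpha+a\beta$, $\Delta(1)=1+a\alpha$, and $\Delta(j)=1$ for $j\ge2$. For all $\alpha,\alpha',\beta\in[0,1]$, $m\ge1$ and $j'\in\{j,j+1\}$,
$$\ell_{\alpha',\beta}(j+m)-\ell_{\alpha',\beta}(j)\le\frac m\gamma\,\Delta_{\alpha,\beta}(j').\tag{9}$$
Indeed, if $j'=0$, the left side is at most $m+a\beta$, and $\Delta(0)\ge\gamma+a\beta$. Otherwise the left side is at most $m+a\le m/\gamma$, and $\Delta(j')\ge1$.

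Given counts $\mathbf n=(n_1,\dots,n_k)$ and a set $Y$ of *marked* blocks, put $h=|Y|/k$ and
$$\begin{aligned}\Psi(\mathbf n,Y)=\frac1b\min\Big\{&\frac1k\sum_{i\notin Y}\ell_{\alpha,\beta}(n_i)+\frac1k\sum_{i\in Y}\ell_{\alpha',\beta}(n_i)\\&+aH\big((1-h)\alpha+h\alpha',\beta\big)+a\delta\big(\alpha^2+\alpha'^2+(1-\beta)^2\big)\Big\}.\end{aligned}$$
The minimum is over $0\le\alpha'\le\alpha\le1$ and $0\le\beta\le1$. We record three facts.

**(F1)** We have $\Psi\ge0$, because $\ell\ge-a\beta$ and $H\ge\beta$. The choice $(\alpha,\alpha',\beta)=(0,0,1)$ gives $\Psi(\mathbf 0,\emptyset)=0$. If all $n_i\le1$, the choice $(1,0,0)$ gives
$$\Psi(\mathbf n,\emptyset)\le\big(\gamma+ag(\tau)-aq\tau+2\delta\big)/b=\tau+2\delta/b.$$

**(F2)** Apart from the additive term $\sum_in_i/k$, the objective depends on $(\mathbf n,Y)$ through four statistics: $h$, and the fractions of blocks that are empty, marked with count one, and unmarked with count one. It is strongly convex in $(\alpha,\alpha',\beta)$ and has a jointly Lipschitz gradient. So the minimizer is unique and Lipschitz in these statistics, and $\Psi$ has a Lipschitz gradient given by the envelope theorem. If $Y=\emptyset$, the minimizer has $\alpha'=0$.

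**(F3)** At the minimizer, let $t=t((1-h)\alpha+h\alpha',\beta)$.

- At most $e^{-t}k$ blocks are empty. For $\beta<1$ this is the optimality condition for increasing $\beta$. For $\beta=1$ we have $t=0$.
- If $\alpha>\alpha'$, at least $(1-h)g(t)k$ unmarked blocks have count one. This is the optimality condition for decreasing $\alpha$.

For $X\subseteq U$, let $Y$ be the set of blocks whose hidden element lies in $X$, so that $h=|X\cap O|/k$. Define
$$r_1(X)=\exp\big(-\gamma\Psi((|X\cap U_i|)_i,\emptyset)\big),$$
$$r_2(X)=(1-h)^\gamma\exp\big(-\gamma\Psi((|(X\setminus O)\cap U_i|)_i,Y)\big).$$
Both take values in $[0,1]$. The function $r_1$ does not depend on $O$, and $r_2(O)=0$. By (F2), $|r_1(X)-r_2(X)|=O(h)$.

Fix $X$ and $e\in U_i\setminus X$. Define rates $m_j(e)$, each using the counts and the minimizer that define $r_j(X)$:

- $m_1(e)=\Delta_{\alpha,\beta}(n_i)/b$.
- For $e\notin O$, $m_2(e)=\Delta_{\alpha,\beta}(n_i)/b$, with $\alpha'$ in place of $\alpha$ if $i\in Y$.
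- For $e\in O$, $m_2(e)=\dfrac1{1-h}+\dfrac{a(\alpha-\alpha')}b\big(\mathbf 1[n_i=1]-g(t)\big)$.

All rates are nonnegative, using (5) in the last case. By (F2),
$$r_j(X)-r_j(X+e)\ge\frac\gamma k\,r_j(X)\,m_j(e)-O(k^{-1-\gamma}).\tag{10}$$
For $j=2$ and $e\in O$, this uses $(1-1/M)^\gamma\le1-\gamma/M$ with $M=(1-h)k$. The resulting cross term is $O(r_2(X)/(kM))=O(k^{-1-\gamma})$.

**Lemma 14.** *Let $X'=X\cup D$ with $D\cap X=\emptyset$, and write $m_j(D)=\sum_{e\in D}m_j(e)$.*

*(a) For $j=1,2$, we have $r_j(X)-r_j(X')\le r_j(X)\,m_j(D)/k$.*

*(b) If $h\le1/4$, then $r_2(X)-r_2(X')\le r_1(X)\,m_1(D)/k+O(h^\gamma)|D|/k$.*

*Proof.* We bound $\Psi$ at $X'$ by keeping the minimizer from $X$. For $r_1$, inequality (9) shows that $\gamma\Psi$ increases by at most $m_1(D)/k$. This proves (a) for $j=1$.

For $r_2$, we first mark the blocks of $D\cap O$ and then add the elements of $D\setminus O$. We use the following fact: if $S,\omega\ge0$ and $Z\ge(1-S)_+$, then $Ze^{-\omega}\ge1-S-\omega$.

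*Part (a) for $j=2$.* We may assume $h<1$. Let $dM$ be the number of newly marked blocks, and let $d_1M$ of them have count one. Put $u=1-d$ and $p=a(\alpha-\alpha')(1-h)/b\le a/b$. Write $g=g(t)$.

Marking raises the objective defining $\Psi$, including its factor $1/b$, by at most $pd_1$, because the term with $H$ does not increase. By (9), the remaining elements raise it by at most $m_2(D\setminus O)/(\gamma k)$. Since $m_2(D\cap O)/k=d+p(d_1-dg)$, it suffices to show
$$u^\gamma e^{-\gamma pd_1}\ge u+p(dg-d_1).\tag{11}$$

This is clear if $p=0$. Otherwise (F3) gives $W:=u+d_1\in[g,1]$, which settles the case $u=0$. For $u>0$, use $\gamma p\le a$, $ue^{-u}\le We^{-W}$ and $W^a\le\gamma+aW$ to get
$$u^\gamma e^{-\gamma pd_1}\ge uW^{-a}\ge u+\frac{au(1-W)}{\gamma+aW}.$$
On the other hand, since $u\le W$,
$$dg-d_1=u(1-g)-(W-g)\le\frac{ug(1-W)}W.$$
Finally, (5) gives $bW\ge(\gamma+ag)W\ge g(\gamma+aW)$. Together these inequalities prove (11).

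*Part (b).* Let $(\alpha,0,\beta)$ be the minimizer for $r_1(X)$. Now let $dk$ be the number of newly marked blocks, and let $d_0k$ and $d_1k$ of them have count zero and one. The counts used by $r_1$ and $r_2$ agree on these blocks.

By (F3), Lemma 13 applies to these values, and its right side equals $1-m_1(D\cap O)/k$. By (F2), the minimizer for $r_2(X)$ is within $O(h)$ of $(\alpha,0,\beta)$. Keeping that minimizer, we get three estimates.

- Marking changes the bound on $\gamma\Psi$ by $-a\gamma\Gamma/b+O(h)d$.
- By (9), adding $D\setminus O$ raises it by at most $\omega+O(h)|D|/k$, where $\omega=m_1(D\setminus O)/k$. We use $j'=j+1$ for blocks in $Y$.
- The prefactor is multiplied by $(1-d/(1-h))^\gamma\ge(1-d)^\gamma-O(h^\gamma)d$. This follows from Lipschitz continuity for $d\le1/2$ and from Hölder continuity for $d>1/2$.

Consequently,
$$\frac{r_2(X')}{r_2(X)}\ge(1-d)^\gamma e^{a\gamma\Gamma/b}e^{-\omega}-O(h^\gamma)\frac{|D|}k\ge1-\frac{m_1(D)}k-O(h^\gamma)\frac{|D|}k.$$
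The rates $m_1$ are bounded and $|r_1(X)-r_2(X)|=O(h)$, so (b) follows. ∎

### D.3 The Hard Instance

Let $\zeta\in(0,1/4)$ and $h_1=\zeta e^{-1/\zeta}$. Define $\kappa(h)=0$ for $h\le h_1$, $\kappa(h)=\zeta\ln(h/h_1)$ for $h_1\le h\le\zeta$, and $\kappa(h)=1$ for $h\ge\zeta$. Then
$$0\le h\big(\kappa(h')-\kappa(h)\big)\le\zeta(h'-h)\qquad\text{for }h\le h'.\tag{12}$$
Put
$$\bar r(X)=(1-\kappa(h))\,r_1(X)+\kappa(h)\,r_2(X),\qquad f_0(X)=1-\bar r(X)+\delta|X|/k,\qquad f=\min\{f_0,1\}.$$
Then $f(\emptyset)=0$ and $f(O)=1$.

**Weak submodularity.** Fix $X$ and $X'=X\cup D$ with $D\cap X=\emptyset$. Let $\kappa\le\kappa'$ be their interpolation weights. We have
$$\bar r(X)-\bar r(X')=(1-\kappa')\big(r_1(X)-r_1(X')\big)+(\kappa'-\kappa)\big(r_1(X)-r_2(X)\big)+\kappa'\big(r_2(X)-r_2(X')\big).$$
Bound the first term by Lemma 14(a). The second is $O(\zeta)|D|/k$ by (12). In the third, apply Lemma 14(a) with weight $\kappa$ and Lemma 14(b) with weight $\kappa'-\kappa$. The latter weight is zero unless $h<\zeta$.

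Write $\bar m(e)=(1-\kappa)r_1(X)m_1(e)+\kappa\,r_2(X)m_2(e)\ge0$. The bounds above give the first inequality below, and (10) with (12) gives the second:
$$\bar r(X)-\bar r(X')\le\frac1k\sum_{e\in D}\big(\bar m(e)+\varepsilon'\big),\qquad\bar r(X)-\bar r(X+e)\ge\frac{\gamma\bar m(e)-\varepsilon'}k.$$
Here $\varepsilon'=O(\zeta^\gamma+k^{-\gamma})$, provided that $k\ge2/h_1$.

Choose $\zeta$ small and then $k$ large, so that $\varepsilon'\le a\delta/2$. Then $\delta-\varepsilon'\ge\gamma(\delta+\varepsilon')$. Hence $f_0$ is monotone and satisfies (1) exactly.

Truncation preserves both properties, as also noted by Fu et al. (2026, Appendix D). The reason is that $\sum_e\min\{x_e,\theta\}\ge\min\{\sum_ex_e,\theta\}$ for nonnegative $x_e$ and $\theta$.

**Indistinguishability.** Let $\hat f(X)=\min\{1-r_1(X)+\delta|X|/k,\,1\}$, which does not depend on $O$. We have $f(X)=\hat f(X)$ if $h\le h_1$. The same holds if $|X|\ge k/\delta$, since both values are then $1$.

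Take $n_0=\lceil2/(\delta h_1)\rceil$. For a fixed $X$ with $|X|<k/\delta$, the count $|X\cap O|$ is a sum of $k$ independent indicators with total mean at most $h_1k/2$. By Hoeffding's inequality, $f(X)\ne\hat f(X)$ with probability at most $\exp(-h_1^2k/2)$.

Consider an algorithm that makes at most $\exp(h_1^2k/4)$ queries. Fix its random bits and run it on $\hat f$. With probability $1-o(1)$ over $O$, the functions $f$ and $\hat f$ agree on all its queries and on its output. In that event it returns the same independent set on $f$.

By (F1), every independent set $S$ has $\hat f(S)\le\sigma_\gamma+2\delta/b+\delta$. The algorithm's expected value is thus at most $\sigma_\gamma+3\delta/b+o(1)$ for some choice of $O$, while the optimum is $1$. Taking $\delta=b\varepsilon/4$ and noting that $n=kn_0$ proves Theorem 1(ii). ∎

## Appendix E. Proof of Theorem 3

As in Appendix C.2, assume $\gamma\ge\varepsilon$. Let $O$ be a best fixed base, and put $V=\sum_tf_t(O)$ and $\Phi_i=\sum_t\mathbb E G_{f_t}(y_{t,i})$.

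The feedback to copy $i$ is an unbiased estimate of the vector $w(y_{t,i-1})$ for $f_t$. Summing Lemma 9 over the rounds therefore gives
$$V-\Phi_i\le(1-\lambda\gamma)(V-\Phi_{i-1})+\lambda\mathcal R.$$
For $i=\lfloor\tau L\rfloor$, iteration yields $\Phi_i\ge(\sigma_\gamma-\varepsilon)V-\mathcal R$.

By Theorem 2, expert $i$ earns $\sum_t\mathbb E f_t(S_{t,i})\ge\Phi_i$. Hedge loses a further $O(\sqrt{T\log L})$, which gives the stated regret. ∎
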